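# Polynomial Chebyshev Approximation on Boxes of Dimension Two, Three, and Four with Subquadratically Many Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear semi-infinite programming problems whose unknown is a polynomial with $n$ coefficients in a fixed number $s\ge2$ of variables and whose index sets lie in a cube. We assume that a bound $C$ for the data and for a solution is known and that the constraints can be tested for polynomials of low degree on small boxes. The problem may be singular. First, we replace the bound on the degree by local constraints on a grid. Then, we give a randomized algorithm which finds an $\epsilon$-feasible, $\epsilon$-optimal point with $n^{5/2-(2+\sigma)/s}\,\mathrm{polylog}(nC/\epsilon)$ tests and real arithmetic operations, where $\sigma>0$ is an absolute constant. For $s=2,3,4$, Chebyshev approximation of a fixed continuous semialgebraic function on a box thus has subquadratic cost. In the same dimensions, the discrete problem on a sufficiently fine equispaced grid can be solved, up to logarithmic factors, at the cost of reading the data. For $s\ge3$, an exponent below $2-2/s$ for the general problem would give a subquadratic method for sparse linear feasibility problems.

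**Key Words.** Semi-infinite programming, Chebyshev approximation, singular problems, interior-point methods, nested dissection, computational complexity.

## 1. Introduction

We fix $s\ge2$ and let $\Omega:=[-1,1]^s$. For $d\ge1$, let $\Lambda$ be one of the sets

$$\{\nu\in\mathbb N_0^s\mid \nu_1+\dots+\nu_s\le d\},\qquad \{0,\dots,d\}^s,$$

and let $n:=|\Lambda|$. With the Chebyshev polynomials $T_\nu(x):=T_{\nu_1}(x_1)\cdots T_{\nu_s}(x_s)$, we write $p_a:=\sum_{\nu\in\Lambda}a_\nu T_\nu$. Our subject is the following problem in $(a,\xi)\in\mathbb R^\Lambda\times\mathbb R$:

$P[B]$: Minimize $c^Ta+c_0\xi$ subject to

$$g_j(a,\xi,x):=w_j(x)p_a(x)+v_j(x)\xi-b_j(x)\le0,\qquad x\in B^j,\ j\in J.$$

Here, $J$ is a fixed finite set, and the sets $B^j\subseteq\Omega$ may be finite or infinite. The minimal value is denoted by $\mu(B)$. An *$\epsilon$-solution* is a point with $g_j\le\epsilon$ on $B^j$, $j\in J$, whose objective value is at most $\mu(B)+\epsilon$. The principal example is the Chebyshev approximation of a function on a box or on a grid in a box.

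Exchange and discretization methods for such problems were developed, among others, in Refs. 1–3. Reemtsen (Ref. 1) treated both types of polynomial spaces, with examples in two and three variables, and identified two difficulties. Multivariate problems are commonly singular, i.e., they have fewer active constraints than unknowns, so that the discrete problems become ill-conditioned. Moreover, the repeated evaluation of the constraints on fine grids takes most of the computing time. He proposed approximate nonvertex solutions as a remedy for the first difficulty and asked how they should be chosen. No bound on the total work is given there.

Such bounds are available from general methods. The cutting-plane method of Ref. 4 needs about $n$ searches of the index set and $n^3$ further operations. On a grid $G$, the linear programming method of Ref. 5 needs about $n|G|+n^{5/2}$ operations. For a semidefinite approach in one variable, see Ref. 6. Any method that forms a dense basis matrix needs $n^2$ operations for this alone. For $s\ge2$, we know of no earlier bound that is subquadratic in $n$ and polylogarithmic in $1/\epsilon$.

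We obtain such a bound for $s=2,3,4$ by a randomized method in exact real arithmetic. It requires an *a priori* bound on the data and a solution, and a routine for local tests of the constraints. It requires no uniqueness, Slater, Haar, or second-order condition. Both of the above difficulties are met: the iterates are interior points, and in one version of the method the tests amount to polylogarithmically many sweeps through the index set.

The closest earlier results concern sparse programs. Dong, Lee, and Ye (Ref. 7) solve linear programs of small treewidth in nearly linear time, and they also admit convex blocks of bounded dimension. Dong, Goranci, Li, Sachdeva, and Ye (Ref. 8) obtain, in particular, the exponent $5/2-2/s$ for linear programs with the structure of an $s$-dimensional grid. They describe their bound as a natural barrier for robust interior-point methods. These results do not apply to $P[B]$, whose constraints are dense and infinite in number.

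Two steps are new here. In Section 2, we show that $P[B]$ nevertheless has a grid structure, which is exposed by a rational filter of the type of Newman (Ref. 9). In Section 4, we go below the exponent of Ref. 8 by projecting the constraints of whole tiles of the grid onto their boundaries, which reduces the number of iterations. The interior-point method of Section 3 is a variant of the robust methods of Refs. 7 and 10, and its linear algebra follows Refs. 8 and 11. Section 5 contains the application to Chebyshev approximation, and Section 6 a conditional lower bound.

## 2. Localization of the Problem

For $m\in\mathbb N$, a *cell of order $m$* is a product of $s$ intervals of the form $[\cos((i+1)\pi/m),\cos(i\pi/m)]$, $0\le i<m$. We use two assumptions.

**Assumption A1.** A number $C\ge2$ is known which bounds $\|(c,c_0)\|_\infty$ and the functions $|w_j|,|v_j|,|b_j|$. Problem $P[B]$ has a solution with $\|(a,\xi)\|_\infty\le C$.

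**Assumption A2.** Given $j\in J$, a cell $Q$, a polynomial $q$, and numbers $\xi,\rho,\tau$, we can decide whether

$$w_j(x)q(x)+v_j(x)\xi-\rho b_j(x)\le\tau,\qquad x\in B^j\cap Q.$$

We call such a decision a *cell test*. For $0<\epsilon<1/2$, put $L:=\log(nC/\epsilon)$. Cell tests will be needed only for one order $m\ge100d$ and for polynomials $q$ of degree $O(L)$.

The symbol $\tilde O$ suppresses a polynomial in $L$, which may depend on $s$ and $|J|$. An *operation* is an exact arithmetic operation, a comparison, an evaluation of an elementary function, or the drawing of a uniform random number. Our main result is the following.

**Theorem 2.1.** There is an absolute constant $\sigma>0$ such that, under A1 and A2, an $\epsilon$-solution of $P[B]$ can be computed with probability at least $1-\epsilon$ within either of the following bounds:

(a) $\tilde O(n)$ cell tests and $\tilde O(n^{5/2-2/s})$ operations;

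(b) $\tilde O(n^{5/4})$ cell tests and $\tilde O(n^{5/2-(2+\sigma)/s})$ operations.

The proof is completed in Section 4. In this section, we transform $P[B]$ into a problem of the following kind.

An *$R$-body* is a compact convex set $K=-K$ which contains the Euclidean ball of radius $1/R$ about the origin and lies in that of radius $R$. Let $I:=\{0,\dots,m\}^s$ and $N:=|I|$. A *local program* has one variable for each point of $I$ and two *global* variables. The window $W_i$ of $i\in I$ consists of the global variables and the $i'\in I$ with $\|i'-i\|_\infty\le\kappa$. The program is

$$\text{maximize } f^Tu\quad\text{subject to}\quad u|_{W_i}\in K_i,\quad i\in I, \tag{1}$$

where the $K_i$ are $R$-bodies. We always require that $\kappa$, $\log N$, $\log R$, and $\log(2+\|f\|_2)$ be $\tilde O(1)$.

Let $h:=\pi/m$. The vectors $\varphi_\nu(i):=\prod_l\cos(h\nu_li_l)$, $\nu\in I$, list the values of the $T_\nu$ at the corners of the cells. They form a basis of $\mathbb R^I$, and discrete orthogonality gives

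$$|\hat y_\nu|\le2^s\|y\|_\infty\qquad\text{for } y=\sum_{\nu\in I}\hat y_\nu\varphi_\nu. \tag{2}$$

Let $A_l$ replace each entry of $y\in\mathbb R^I$ by the mean of its two neighbors in direction $l$, where the indices $-1$ and $m+1$ are read as $1$ and $m-1$. Then, $A_l\varphi_\nu=\cos(h\nu_l)\varphi_\nu$.

A trigonometric polynomial $F(\omega)$ which is even and of degree at most $\kappa$ in each variable is a polynomial in the $\cos\omega_l$. Substituting $A_l$ for $\cos\omega_l$, we obtain an operator $\mathbf F$ with $\mathbf F\varphi_\nu=F(h\nu)\varphi_\nu$. The entry $(\mathbf Fy)_i$ depends only on entries of $y$ within distance $\kappa$ of $i$.

**Lemma 2.1.** Let $m>sd$ be a power of two, and let $0<\delta<1/2$. There are such polynomials $F,H$ of degree $O(\log m\,\log(1/\delta))$ for which, for all $\nu\in I$,

$$H(h\nu)>0,\qquad |\log H(h\nu)|=O(\log^2m\,\log(1/\delta)),\qquad \left|\frac{F(h\nu)}{H(h\nu)}-1_\Lambda(\nu)\right|\le\delta .$$

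**Proof.** Let $E$ consist of the $s$ unit vectors and, in the case of total degree, also of all vectors in $\{\pm1\}^s$. Put

$$\chi_e(\omega):=\tfrac12\big[\cos(e^T\omega)-\cos((d+\tfrac12)h)\big],\qquad e\in E .$$

If $|e^T\nu|\le m$, then $\chi_e(h\nu)$ is positive for $|e^T\nu|\le d$ and negative otherwise. Writing the difference as a product of sines, we also find

$$1\ge|\chi_e(h\nu)|\ge\sin^2(h/4)\ge1/(4m^2).$$

Let $j_0$ be the least even integer with $|E|3^{-j_0}\le\delta$, and define

$$Z(\chi):=\prod_{j=0}^{\log_2(4m^2)}(\chi+2^{-j})^{j_0}.$$

For $1/(4m^2)\le\chi\le1$, all quotients $|\chi-2^{-j}|/(\chi+2^{-j})$ are at most $1$, and one is at most $1/3$. Hence, $0\le Z(-\chi)\le3^{-j_0}Z(\chi)$. We set

$$F:=\prod_{e\in E}Z(\chi_e),\qquad H:=\prod_{e\in E}\big[Z(\chi_e)+Z(-\chi_e)\big].$$

A change of sign of one variable permutes the factors, so that $F$ and $H$ are even in each variable. The bounds for the degree and for $H$ follow from the definition of $Z$.

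The quotient $F/H$ is a product of $|E|$ factors in $[0,1]$. For $\nu\in\Lambda$, each is at least $1-3^{-j_0}$. For $\nu\in I\setminus\Lambda$, some $e\in E$ satisfies $d<e^T\nu\le m$: take a unit vector if some $\nu_l>d$, and $(1,\dots,1)$ otherwise. The corresponding factor is at most $3^{-j_0}$. □

We next use the familiar fact that a polynomial of high degree is locally close to one of low degree; see, e.g., Ref. 12. Let $2\le k_0\le m$. For each side of a cell $Q$, choose $k_0$ consecutive nodes $\cos(ih)$, including the endpoints of that side. For $y\in\mathbb R^I$, let $\Pi_Qy$ be the tensor-product interpolant of $y$ at these nodes.

**Lemma 2.2.** If $m\ge100d$, then on $Q$

$$|T_\nu-\Pi_Q\varphi_\nu|\le2^{s-k_0},\quad\nu\in\Lambda,\qquad\text{and}\qquad|\Pi_Qy|\le m^{2sk_0}\|y\|_\infty .$$

**Proof.** The nodes are at least $2/m^2$ apart, so that the second bound follows from Lagrange's formula.

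For the first, consider one variable. Let $Y$ be the interval spanned by the nodes, let $\ell:=k_0h$, and let $x=\cos\theta\in Y$ with $0\le\theta\le\pi$. The length of $Y$ satisfies $|Y|\le\ell(\sin\theta+\ell)$. Take a complex point $\zeta=\cos\phi$ on the circle $|\zeta-x|=5|Y|$, and put $t:=|\operatorname{Im}\phi|$. We have

$$|\zeta-x|=2\,|\sin((\phi+\theta)/2)|\,|\sin((\phi-\theta)/2)|.$$

Both sines have modulus at least $t/2$, and the sum of their moduli is at least $\sin\theta$. Thus,

$$t\max\{t,\sin\theta\}\le10\ell(\sin\theta+\ell),$$

which implies $t\le20\ell$. For $\nu\le d$, it follows that $|T_\nu(\zeta)|\le e^{20\ell d}\le2^{k_0}$.

Every node has distance at most $|Y|$ from $x$ and at least $4|Y|$ from $\zeta$. Hermite's remainder formula therefore bounds the error by $4^{-k_0}2^{k_0}$. In $s$ variables, the error is at most $(1+2^{-k_0})^s-1\le2^{s-k_0}$. □

The operator $\mathbf F\mathbf H^{-1}$ is almost the projection onto our polynomial space. It is not local, but we can avoid the inverse by introducing a new unknown $z$ and working with $\mathbf Fz$ and $\mathbf Hz$.

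**Theorem 2.2.** Under A1 and A2, a local program with $N=\tilde O(n)$ can be set up in $\tilde O(n)$ operations such that:

(a) membership in any $K_i$ can be decided with $2|J|$ cell tests and $\tilde O(1)$ operations;

(b) every feasible point whose value is within $\epsilon$ of the maximum yields an $\epsilon$-solution of $P[B]$ in $\tilde O(n)$ operations.

**Proof.** For $z\in\mathbb R^I$, let $a(z)$ consist of the coefficients of $\mathbf Hz$ with indices in $\Lambda$, and let $q_Q(z):=\Pi_Q\mathbf Fz$. If $\|\mathbf Hz\|_\infty\le nC$, then (2) and the two lemmas give, on $Q$,

$$|q_Q(z)-p_{a(z)}|\le2^snC\big(n2^{s-k_0}+N\delta m^{2sk_0}\big)\le\epsilon/(4C). \tag{3}$$

To obtain the last inequality, we first choose $k_0=O(L)$, then take for $m$ the least power of two with $m\ge\max\{100sd,k_0\}$, and finally choose $\delta$ with $\log(1/\delta)=O(L^2)$. Then, $N=\tilde O(n)$, and $F,H$ have degree $O(L^3)$.

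Put

$$C_1:=3nC^2,\qquad C_2:=2^{s+1}n^2C^2,\qquad \Gamma:=4C_1(2C_2+1)/\epsilon,$$

and $R_0:=nC/\min\{1,\min_\nu H(h\nu)\}$. In the variables $u=(z,\xi,\rho)$, we maximize $\Gamma\rho-c^Ta(z)-c_0\xi$ subject to

$$|\rho|\le1,\qquad|\xi|\le C,\qquad\|z\|_\infty\le R_0,\qquad\|\mathbf Hz\|_\infty\le nC, \tag{4}$$

$$|w_jq_Q(z)+v_j\xi+\rho(C_1-b_j)|\le C_1+\epsilon/4\quad\text{on }B^j\cap Q, \tag{5}$$

for all $j$ and all cells $Q$.

Assign each cell to its corner with the smallest indices, and let $\kappa$ be $k_0$ plus the larger of the degrees of $F$ and $H$. Define $K_i$ by the bounds (4) on the variables of $W_i$ and on $(\mathbf Hz)_i$, together with (5) for the cell assigned to $i$, if there is one. These constraints are symmetric, and their linear forms have norm at most $\exp(\tilde O(1))$. Hence, we have a local program, and (a) holds. The objective vector and $a(z)$ are computed by fast cosine transforms.

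Let $(a,\xi)$ be the solution in A1, and put $z:=\mathbf H^{-1}\sum_{\nu\in\Lambda}a_\nu\varphi_\nu$ and $\rho:=1$. Then, (4) holds and $a(z)=a$. Since $-C_1\le g_j\le0$, inequality (5) follows from (3). The maximum is thus at least $\Gamma-\mu(B)$.

Now, let $(z,\xi,\rho)$ be as in (b). Then,

$$c^Ta(z)+c_0\xi+\Gamma(1-\rho)\le\mu(B)+\epsilon .$$

This gives the required objective value. Both $|\mu(B)|$ and $|c^Ta(z)+c_0\xi|$ are at most $C_2$, so that also $1-\rho\le\epsilon/(4C_1)$. By (3) and (5),

$$g_j(a(z),\xi,x)\le\epsilon/2+(1-\rho)(C_1-b_j(x))\le\epsilon .\qquad\square$$

## 3. Interior-Point Method

In this section, we consider the problem

$$\text{maximize } f^Tu\quad\text{subject to}\quad E_iu\in K_i,\quad i=1,\dots,M, \tag{6}$$

with $\|f\|_2=1$. The matrix $E_i$ selects the variables of *block* $i$, every variable occurs in some block, and $K_i$ is an $R$-body of dimension at most $k$. For a positive-definite matrix $S$, we write $\|y\|_S:=(y^TSy)^{1/2}$.

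Let $y_i(\theta)$ and $\Sigma_i(\theta)$ be the mean and the covariance matrix of the probability density proportional to $\exp(\theta^Ty)$ on $K_i$. They are the gradient and the Hessian of $\log\int_{K_i}\exp(\theta^Ty)\,dy$. The conjugate of this function is a self-concordant barrier for $K_i$ with parameter at most $k$ (Refs. 13 and 14). By the basic properties of such barriers and their conjugates (Ref. 15, Chapter 2), we have the following facts, in which the index $i$ is omitted.

(F1) If $r:=\|\theta'-\theta\|_{\Sigma(\theta)}<1$, then $(1-r)^2\Sigma(\theta)\preceq\Sigma(\theta')\preceq(1-r)^{-2}\Sigma(\theta)$.

(F2) We have $\|\theta\|^2_{\Sigma(\theta)}\le k$, and $\theta^T(y-y(\theta))\le k$ for all $y\in K$.

(F3) If $\|y-y(\theta)\|_{\Sigma(\theta)^{-1}}<1$, then $y\in K$.

The algorithm keeps $E_iu$ close to $y_i(\theta_i)$, where the dual variables satisfy

$$\sum_iE_i^T\theta_i=tf \tag{7}$$

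and $t$ increases. Its parameters are

$$\gamma_0:=10^{-3},\qquad\lambda:=10^3\log(4M),\qquad\eta:=10^{-3}/\lambda\le10^{-6}.$$

Let $t_0:=0$, $t_1:=\eta/(2R)$, and $t_{j+1}:=(1+\eta/\sqrt{2kM})\,t_j$ for $j\ge1$. Let $T$ be the first index with $t_T\ge2kM/\epsilon$, and put $D:=1+\lfloor\log_2T\rfloor$. Then,

$$T=O\big(\sqrt{kM}\,\log^2(4kMR/\epsilon)\big).$$

To *refresh* block $i$ means to store $\bar u_i:=E_iu$ and $\bar\theta_i:=\theta_i$ and to compute estimates $\bar y_i,S_i$ with

$$\|\bar y_i-y_i(\bar\theta_i)\|_{\Sigma_i(\bar\theta_i)^{-1}}\le\eta,\qquad(1-\eta)\Sigma_i(\bar\theta_i)\preceq S_i\preceq(1+\eta)\Sigma_i(\bar\theta_i). \tag{8}$$

We then put $\bar r_i:=\bar u_i-\bar y_i$ and $\bar\gamma_i:=\|\bar r_i\|_{S_i^{-1}}$. The weight of the block is $\omega_i:=\exp(\lambda\bar\gamma_i)$ if $\bar\gamma_i\ge\gamma_0$, and $\omega_i:=0$ otherwise.

**Algorithm 3.1.**

Step 0. Set $u:=0$, $\theta_i:=0$ for all $i$, and $j:=1$. Refresh all blocks.

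Step 1. If $\omega_i>0$, set $\beta_i:=\eta\omega_i/\|\omega\|_2$ and $\delta_i:=-\beta_i\bar r_i/\bar\gamma_i$. Otherwise, set $\beta_i:=0$ and $\delta_i:=0$.

Step 2. With $X:=\sum_iE_i^TS_i^{-1}E_i$, solve

$$X\Delta u=\sum_iE_i^TS_i^{-1}\delta_i+(t_j-t_{j-1})f. \tag{9}$$

Set $\Delta\theta_i:=S_i^{-1}(E_i\Delta u-\delta_i)$. Add $\Delta u$ to $u$ and $\Delta\theta_i$ to $\theta_i$. Record

$$\ell_{ij}:=\big(\|E_i\Delta u\|^2_{S_i^{-1}}+\|\Delta\theta_i\|^2_{S_i}\big)^{1/2}.$$

Step 3. If $j=T$, stop. Otherwise, refresh every block $i$ for which there is an $l\ge0$ such that $2^l$ divides $j$ and

$$\sum_{j-2^l<j'\le j}\ell_{ij'}\ge\eta/(2D).$$

Increase $j$ by one, and return to Step 1.

**Theorem 3.1.** If all estimates satisfy (8), the following statements hold.

(a) All iterates are feasible for (6), and the value of the last one is within $\epsilon$ of the maximum. Throughout, $\|\theta_i\|_2\le(kMR/\epsilon)^{O(1)}$.

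(b) The number $M_j$ of blocks refreshed in iteration $j$ satisfies

$$\sum_j\sqrt{M_j}=O(D^2T),\qquad\sum_jM_j=O(D^2T\sqrt M).$$

**Proof.** Equation (9) ensures that (7) holds with $t=t_j$ after iteration $j$.

The iterations since the last refresh of block $i$ form at most $2D$ dyadic intervals, none of which has caused a refresh. Hence, at the beginning of every iteration,

$$\|E_iu-\bar u_i\|_{S_i^{-1}}\le\eta,\qquad\|\theta_i-\bar\theta_i\|_{S_i}\le\eta. \tag{10}$$

By (F1) and (8), all $\theta,\theta'$ within $S_i$-distance $3\eta$ of $\bar\theta_i$ satisfy

$$(1-8\eta)S_i\preceq\Sigma_i(\theta)\preceq(1+8\eta)S_i, \tag{11}$$

and therefore

$$\|y_i(\theta')-y_i(\theta)-S_i(\theta'-\theta)\|_{S_i^{-1}}\le8\eta\|\theta'-\theta\|_{S_i}. \tag{12}$$

We first estimate the step. Equip the product of the block spaces with the squared norm $\sum_i\|\cdot\|^2_{S_i^{-1}}$, and let $\mathcal P$ be the orthogonal projection onto the vectors of the form $(E_iu)_i$. With $g:=(E_iX^{-1}f)_i$ and $\Delta t:=t_j-t_{j-1}$, we have

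$$(E_i\Delta u)_i=\mathcal P\delta+\Delta t\,g,\qquad(S_i\Delta\theta_i)_i=\mathcal P\delta-\delta+\Delta t\,g,$$

where $\|\delta\|\le\eta$. By (7), $t_{j-1}g=\mathcal P(S_i\theta_i)_i$, so that (F2) and (11) give $t_{j-1}\|g\|\le\sqrt{2kM}$. For $j=1$, we use instead $\|g\|\le2R$, which holds because no eigenvalue of any $S_i$ exceeds $2R^2$. In both cases, $\Delta t\|g\|\le\eta$. With $\alpha_i:=\|\Delta\theta_i\|_{S_i}$, we conclude that

$$\|\alpha\|_2\le2\eta,\qquad\sum_i\ell_{ij}^2\le8\eta^2. \tag{13}$$

Next, define

$$r_i:=E_iu-y_i(\theta_i),\qquad\gamma_i:=\|r_i\|_{\Sigma_i(\theta_i)^{-1}},\qquad\psi_i:=e^{\lambda\gamma_i},\qquad\Psi:=\sum_i\psi_i.$$

We prove by induction that $\Psi\le(4M)^3$, and hence $\gamma_i\le3\gamma_0$. Initially, $\Psi=M$, because symmetry gives $y_i(0)=0$.

For the induction step, let $\|\cdot\|_*$ denote the norm belonging to $\Sigma_i(\theta_i)^{-1}$ before the step. From (8) and (10)–(12),

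$$\|r_i-\bar r_i\|_*\le4\eta,\qquad|\gamma_i-\bar\gamma_i|\le4\eta. \tag{14}$$

If $\beta_i>0$, then $\beta_i\le\eta\le\bar\gamma_i$ and

$$r_i+\delta_i=(1-\beta_i/\bar\gamma_i)r_i+(\beta_i/\bar\gamma_i)(r_i-\bar r_i).$$

Thus, for all $i$,

$$\|r_i+\delta_i\|_*\le\gamma_i-\beta_i(1-8\eta/\gamma_0)\le\gamma_i-0.99\beta_i .$$

By (12), the new residual differs from $r_i+\delta_i$ by at most $9\eta\alpha_i$ in this norm. By (F1), the change of norm costs at most a factor $1+2\alpha_i$. The new value of $\gamma_i$ is therefore at most

$$(1+2\alpha_i)(\gamma_i-0.99\beta_i+9\eta\alpha_i)\le\gamma_i+x_i,\qquad x_i:=0.01\alpha_i-0.99\beta_i ,$$

where $\|x\|_2\le1.01\eta$.

If $\Psi\le(4M)^3/2$, the induction step is complete, since $e^{\lambda x_i}\le2$. Otherwise, $\|\psi\|_2\ge2\sqrt M(4M)^2$. Blocks of weight zero have $\psi_i\le(4M)^2$, so that the part of $\psi$ on the other blocks has norm at least $\|\psi\|_2/2$. By (14),

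$$\psi^T\beta\ge\eta e^{-8\lambda\eta}\|\psi\|_2/2\ge0.49\eta\|\psi\|_2 .$$

Using $e^y\le1+y+y^2$ for $|y|\le1$, we see that $\Psi$ changes by at most

$$\lambda\psi^Tx+\lambda^2\|\psi\|_2\|x\|_2^2\le\lambda\eta\|\psi\|_2\,(0.02-0.48+0.002)<0.$$

This completes the induction, and feasibility follows from (F3).

For arbitrary $y_i'\in K_i$, (7) and (F2) now yield

$$\sum_i\theta_i^Ty_i'-tf^Tu=\sum_i\theta_i^T\big(y_i'-y_i(\theta_i)-r_i\big)\le2kM .$$

Taking $y_i'=E_iu^*$ for a solution $u^*$ gives the accuracy claimed in (a). Taking $y_i'$ of length $1/R$ in the direction of $\theta_i$, and using $\|u\|_2\le R\sqrt M$, gives the bound on the $\theta_i$.

Finally, by (13) and the triangle inequality, a given $l$ selects at most $32D^24^l$ blocks in Step 3. Hence, $\sqrt{M_j}=O(D2^{l(j)})$, where $2^{l(j)}$ is the largest power of two dividing $j$. Since $\sum_{j\le T}2^{l(j)}\le DT$ and $M_j\le M$, statement (b) follows. □

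The estimates (8) are obtained by sampling. We use the following known result (Ref. 16; see also Ref. 17). Let an $R$-body $K\subset\mathbb R^k$ be given by a membership oracle. Then, the density proportional to $\exp(\theta^Ty)$ on $K$ can be sampled, up to total variation distance $\beta$, with a number of queries and operations polynomial in

$$k,\qquad\log R,\qquad\log(2+\|\theta\|_2),\qquad\log(1/\beta). \tag{15}$$

Below, only the gauge $\|y\|_K:=\min\{\tau\ge0\mid y\in\tau K\}$ will be available, and only approximately.

**Lemma 3.1.** Estimates (8) can be computed, with failure probability at most $\beta$, from approximate values of the gauge. The numbers of values, of required correct digits, and of operations are polynomial in $1/\eta$ and the quantities (15).

**Proof.** Let $\beta'<1/2$ and $\delta':=\beta'/(k+R\|\theta\|_2)$. Draw $\tau$ uniformly from $[1-\delta',1]$. The set $\tau K$ has probability at least $\tau^k\exp(-\delta'R\|\theta\|_2)\ge1-\beta'$ under the desired distribution.

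Run the sampling routine with accuracy $\beta'$ for the $2R$-body $\tau K$, and answer its queries by comparing the approximate gauge with $\tau$. Suppose that it makes at most $q$ queries. For fixed internal random numbers, there are fewer than $2^q$ possible query points. With a gauge error of at most $\delta'\beta'2^{-q-1}$, all answers are thus correct except with probability $\beta'$. We obtain a sample with total variation error at most $3\beta'$.

In coordinates in which the mean is zero and the covariance is the identity, the components of a log-concave random vector have uniformly exponential tails. By truncation and Hoeffding's inequality, the empirical mean and covariance of $(k\log(2/\beta)/\eta)^{O(1)}$ exact samples satisfy (8) with probability at least $1-\beta/2$. It remains to choose $\beta'$ as $\beta/6$ divided by the number of samples. □

## 4. Solution of Local Programs

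Applied directly to (1), Algorithm 3.1 takes $\tilde O(\sqrt N)$ iterations. However, this number depends on the dimensions of the blocks and not on the complexity of their description. We can therefore reduce it by merging constraints and eliminating the variables that are used in only one merged constraint.

**Theorem 4.1.** There is an absolute constant $A\ge1$ with the following property. For every local program and every integer $1\le\ell\le m$, a feasible point with value within $\epsilon$ of the maximum can be found, with probability at least $1-\epsilon$, by $\tilde O(N\ell^{As})$ membership tests for the $K_i$ and

$$\tilde O\big(N^{5/2-2/s}\ell^{-1/2}+N\ell^{As}\big)$$

operations.

**Proof.** (i) *The reduced program.* Cut $I$ into $M=O(N/\ell^s)$ cubic tiles of side $\ell$, truncated at the boundary of $I$. For a tile $U$, let $V_U:=\bigcup_{i\in U}W_i$. Call a variable of $V_U$ *shared* if it is global or also occurs in a window of another tile. A shared variable that is not global lies within distance $\kappa$ of both $U$ and its complement. Thus, $U$ has $\tilde O(\ell^{s-1})$ shared variables.

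Let $f_U$ be the part of $f$ on the unshared variables of $V_U$. With a new variable $\zeta_U$, define $\hat K_U\subset\mathbb R^{V_U}\times\mathbb R$ by

$$u|_{W_i}\in K_i,\quad i\in U,\qquad|\zeta_U-f_U^Tu|\le\epsilon/(4N).$$

Let $K_U$ be its projection onto the shared variables and $\zeta_U$. After enlarging $R$, with $\log R$ still $\tilde O(1)$, both sets are $R$-bodies.

The reduced program has the blocks $K_U$. Its objective is $\sum_U\zeta_U$ plus the part of $f^Tu$ on the shared variables. Its maximum is at least that of (1). After normalization of the objective, it has the form (6), with

$$k=\tilde O(\ell^{s-1}),\qquad T=\tilde O(\sqrt{N/\ell}).$$

(ii) *Work within the tiles.* The gauge of $\hat K_U$ can be computed by bisection from membership tests. The gauge of $K_U$ is its minimum over the unshared variables. A convex function given by approximate values can be minimized over a ball with work polynomial in the dimension, the number of required digits, and the logarithms of the radius and of a bound for the function (Ref. 18, Section 4.3).

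The dimension here is $\tilde O(\ell^s)$. By Lemma 3.1, a refresh thus takes $\tilde O(\ell^{O(s)})$ tests and operations, with an absolute constant in the exponent. By Theorem 3.1, there are $\tilde O(M\sqrt k)$ refreshes. We divide the failure probability $\epsilon$ among them and abort a run which exceeds the bounds of that theorem. The total is $\tilde O(N\ell^{As})$.

We solve the reduced program to accuracy $\epsilon/4$. We multiply the result by $1-\delta'$, where $\log(1/\delta')=\tilde O(1)$ and $\delta'$ is so small that at most $\epsilon/4$ is lost in the objective. In each tile, we then minimize the gauge of $\hat K_U$ over the unshared variables to accuracy $\delta'$. This gives a point of gauge at most one. Together, these points form a feasible point of (1), with a further loss of at most $\epsilon/4$.

(iii) *The linear systems.* Arrange the tiles in a tree whose nodes are the dyadic cubes of sides $\ell'=\ell,2\ell,4\ell,\dots$, intersected with $I$. The root is $I$. For a node $U$, let $\partial U$ consist of the global variables and those which occur in blocks both inside and outside $U$.

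For a tile, put $X_U:=S_U^{-1}$. For any node, let $Y_U$ be the Schur complement of $X_U$ on $\partial U$. For a node that is not a tile, let $X_U$ be the sum of the $Y_{U'}$ over its children, as a matrix on the union of the $\partial U'$. All these matrices are positive definite, and $Y_U^{-1}$ is a principal submatrix of $X_U^{-1}$.

At the nodes of side $\ell'$, their order is at most a common bound $\tau=\tilde O(\ell'^{\,s-1})$, which we take to increase with $\ell'$. There are $O((m/\ell')^s)$ such nodes. Since $s\ge2$,

$$\sum_U\tau^2=\tilde O(m^{2s-2})=\tilde O(N^{2-2/s}). \tag{16}$$

We store all $X_U^{-1}$ and $Y_U$. Solving (9) means minimizing a sum of quadratic functions, one for each block. Going up the tree, we eliminate at $U$ the variables outside $\partial U$; going down, we recover them. Explicitly, suppose that the quadratic at $U$ has the Hessian $X_U$ and the minimizer $u^0$, and let $E$ select $\partial U$. For prescribed values $y$ on $\partial U$, the minimum is $\frac12\|y-Eu^0\|_{Y_U}^2$ plus a constant, and it is attained at

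$$u^0+X_U^{-1}E^TY_U(y-Eu^0).$$

Thus, each node costs $O(\tau^2)$. By (16), an iteration costs $\tilde O(N^{2-2/s})$, apart from refreshes and updates.

(iv) *Updates.* Suppose that $M_j$ blocks are refreshed. We pass the changes up the tree as products of two matrices with inner dimension $q$. The identity

$$(X_U+Z_1Z_2)^{-1}=X_U^{-1}-X_U^{-1}Z_1(\mathrm{Id}+Z_2X_U^{-1}Z_1)^{-1}Z_2X_U^{-1}$$

gives the change of $X_U^{-1}$, and hence of $Y_U^{-1}$, in this form. A second application gives the change of $Y_U$. The inner inverses exist because the old and new matrices are nonsingular. Inner dimensions add over the children of a node. If their sum exceeds $\tau$, it is at most $2^s\tau$, and we multiply out and take the identity as one factor. Hence, $q\le\min\{kM_j,\tau\}$.

Matrices of order $q$ can be multiplied, and hence inverted, in $O(q^{2.4})$ operations (Ref. 19). A node therefore costs $O(\tau^2q^{0.4})$. For $q\le\tau^{0.1}$, it costs only $\tilde O(\tau^2)$. Indeed, this bound holds for the product of a $\tau\times q$ and a $q\times\tau$ matrix (Ref. 20; see also Ref. 21) and, by transposing the algorithm, for that of a $\tau\times\tau$ and a $\tau\times q$ matrix.

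If $M_j\ge k^4$, then $q^{0.4}\le\sqrt{M_j}$, and we use the first bound. If $M_j<k^4$, then $q\le k^5$, and the second bound applies wherever $\tau\ge k^{50}$. On each remaining level, at most $k^4$ nodes are affected, at a cost of $k^{O(1)}$ each. In all cases, the update costs

$$\tilde O\big(N^{2-2/s}\sqrt{M_j}+k^{O(1)}\big).$$

By Theorem 3.1(b), the sum over all iterations is $\tilde O(TN^{2-2/s}+Tk^{O(1)})$.

The initial computation of the matrices costs $\tilde O(N^{2-2/s}m^{0.4(s-1)})$, and $m^{0.4(s-1)}\le\sqrt{N/\ell}$. Adding the contributions and increasing $A$ if necessary proves the theorem. □

**Proof of Theorem 2.1.** Combine Theorems 2.2 and 4.1. The choice $\ell=1$ gives (a). For (b), put $\sigma:=1/(8A)$ and $\ell:=\lceil N^{2\sigma/s}\rceil$. Then, $N\ell^{As}=O(N^{5/4})$, and $5/4<5/2-(2+\sigma)/s$. □

## 5. Application to Chebyshev Approximation

Let $B\subseteq\Omega$, and let $r:B\to\mathbb R$ satisfy $\|r\|_B\le1$, where $\|\cdot\|_B$ is the supremum norm. The minimization of $\|r-p_a\|_B$ is problem $P[B]$ with the objective $\xi$, the sets $B^1=B^2=B$, and

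$$g_1:=p_a-r-\xi,\qquad g_2:=-p_a+r-\xi .$$

An $(\epsilon/2)$-solution satisfies

$$\|r-p_a\|_B\le\mu(B)+\epsilon. \tag{17}$$

Other boxes are reduced to $\Omega$ by scaling and translation. In the next two results, A1 and A2 hold automatically, and $\tilde O$ hides only powers of $\log(n/\epsilon)$.

**Corollary 5.1.** Let $B=\Omega$, and let $r$ be a fixed continuous semialgebraic function with $\|r\|_\Omega\le1$. A polynomial satisfying (17) can be computed, with probability at least $1-\epsilon$, in $\tilde O(n^{5/2-(2+\sigma)/s})$ operations. The constants may depend on the description of $r$. For $s=2,3,4$, the exponent is smaller than $3/2$, $11/6$, and $2$, respectively.

**Proof.** A best approximation has norm at most $2$, so that its Chebyshev coefficients are at most $2^{s+1}$ in modulus. This gives A1.

A cell test asks whether some point $(x,y)$ of the graph of $r$, with $x\in Q$, violates a polynomial inequality of degree $O(L)$. This is an existential sentence in $s+1$ variables with a fixed number of polynomials. It can be decided in $L^{O(s)}$ operations (Ref. 22). Now, apply Theorem 2.1(b). □

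The corollary includes nonsmooth functions, such as multiples of $\|x\|_2$ or $|x_1-x_2^2|$, for which high degrees are needed. We turn to discrete problems of the kind solved in Ref. 1.

**Corollary 5.2.** Let $B=G$ be an equispaced product grid on $\Omega$, including the boundary, with at least $2d^2+1$ points in each direction. Let $r$ be any table of values on $G$ with $\|r\|_G\le1$. A polynomial satisfying (17) can be computed, with probability at least $1-\epsilon$, in

$$\tilde O\big(|G|+n^{5/2-2/s}\big)$$

operations. For $s=2,3,4$, this is $\tilde O(|G|)$.

**Proof.** Every point of $[-1,1]$ lies within $1/(2d^2)$ of a grid node. Markov's inequality, applied in one variable after the other, gives $\|p_a\|_\Omega\le2^s\|p_a\|_G$. Hence, A1 holds with $C=2^{2s+1}$.

A cell has sides shorter than $1/d$ and so contains $O(|G|/n)$ grid points. After the points have been sorted into cells, a cell test by enumeration costs $\tilde O(|G|/n)$. Theorem 2.1(a) gives the bound. Finally, $n^2=O(|G|)$, and $5/2-2/s\le2$ for $s\le4$. □

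## 6. Relation to Sparse Linear Programming

One may ask whether the exponent in Theorem 2.1 can be reduced to one. For $s\ge3$, this would have strong consequences. By a *sparse system of size $t$*, we mean a solvable system

$$\mathcal Ay=b,\qquad y\in[-1,1]^t,$$

in which $\mathcal A$ has no zero rows and at most $t$ nonzero entries, all equal to $\pm1$. We represent such systems by line sums of arrays, in the spirit of De Loera and Onn (Ref. 23).

**Theorem 6.1.** Let $s\ge3$, $\alpha\ge1$, and $\Lambda=\{0,\dots,d\}^s$. Suppose that, for $|J|=2$ and under A1 and A2, $\epsilon$-solutions of $P[B]$ can be computed with $\tilde O(n^\alpha)$ cell tests and operations. Then, for every sparse system of size $t$, a point $y\in[-1,1]^t$ with $\|\mathcal Ay-b\|_\infty\le\epsilon$ can be computed in

$$t^{\alpha s/(s-1)}\,\mathrm{polylog}(t/\epsilon)$$

operations, with the same probability of success. This exponent is below $2$ if $\alpha<2-2/s$.

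**Proof.** Let $x_j=\cos\theta_j$, $j=0,\dots,d$, be the zeros of $T_{d+1}$. The value $\lambda_j$ of the $j$th Lagrange polynomial at $1$ has modulus $\cot(\theta_j/2)/(d+1)$, which lies between $1/(2(d+1)^2)$ and $2$. The formula

$$Y_{j_1\dots j_s}:=\lambda_{j_1}\cdots\lambda_{j_s}\,p_a(x_{j_1},\dots,x_{j_s})$$

identifies the polynomials with arbitrary arrays. The sum of $Y$ along a coordinate line is a known multiple of the value of $p_a$ at the point of that line with coordinate $1$. Thus, bounds on entries and prescribed line sums define a problem $P[B]$ with zero objective and $O(1)$ constraints in each cell. If some solution has entries of modulus at most $t$, then A1 holds with $C$ polynomial in $n$ and $t$. It suffices to represent the sparse system in this way with $d=O(t^{1/(s-1)})$.

We first normalize the system. By introducing partial sums, we ensure that each equation has at most three terms. For each variable, introduce a chain of copies, $y^{(j+1)}-y^{(j)}=0$, with one copy for each occurrence. Express a positive occurrence as $-y'$, where $-y'-y^{(j)}=0$. The size remains $O(t)$, and every variable now occurs at most once positively and at most twice negatively.

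Label the variables, and also the equations, by distinct elements of $\{0,\dots,\ell-1\}^{s-1}$, where $\ell=O(t^{1/(s-1)})$. Take $d+1=3\ell(2s-1)$, and divide each index range into bands $0,\dots,2s-2$ of length $3\ell$. We call the last index the height and the lines in its direction vertical. All entries not named below are fixed at zero.

The variable with label $i$ receives three entries at height $i_1+i_2$, over the positions $3i$, $3i+e_1$, and $3i+e_2$. We prescribe the sum zero on the lines in directions $1$ and $2$ through the first entry. No entries of other variables lie on these lines. The three entries therefore have the form $y,-y,-y$, and they supply the occurrences of the variable. For the original variables, we impose $|y|\le1$.

The equation with label $i$ receives the terminals $3i$, $3i+e_1$, and $3i+2e_1$. Choose a permutation of $\{0,\dots,3\ell-1\}^{s-1}$ which takes each occurrence to a terminal of its equation. It is a product of $2s-3$ permutations, each of which changes only one coordinate (Ref. 24). The factors are found by edge coloring of regular bipartite multigraphs; with $3\ell$ colors and $\ell$ a power of two, Euler splitting and one matching in each remaining cubic graph do this in nearly linear time (Ref. 25).

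Follow each occurrence through these factors. If the $j$th factor acts on coordinate $l$, we place the new $l$th coordinate in band $j$ and leave the other coordinates in their bands. We introduce two entries, over the old and the new position. Their common height lies in band $j$ and has the same offset in that band as the old $l$th coordinate has in its band. The line joining them determines the old position, and so contains no other named entry. Finally, over each used terminal of equation $i$, in its final position, we put an entry at the height with offset $i_1$ in band $2s-2$.

Each occurrence is now connected to its terminal entry by $2s-2$ vertical and $2s-3$ horizontal lines, each containing exactly two named entries. We prescribe the sum zero on all of them. The terminal entry is then the negative of the occurrence. The terminal entries of an equation are the only named entries on a line in direction $1$. There, we prescribe the negative of the right-hand side.

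This system of line sums is equivalent to the given system, and errors grow by a factor polynomial in $t$. We solve it to accuracy $\epsilon/t^{O(1)}$ and clip the original variables to $[-1,1]$. Since $n=O(t^{s/(s-1)})$, the assertion follows. □

## 7. Conclusions

A bound on the degree of a multivariate polynomial can be expressed by local constraints on a grid of nearly the same size as the polynomial space. Under A1 and A2, this leads to subquadratic methods in dimensions two to four, whether or not the problem is singular. For Chebyshev approximation on fine equispaced grids in these dimensions, the total work is within logarithmic factors of one pass through the data.

The results are complexity bounds in exact arithmetic. The powers of the logarithm are large, the constant $\sigma$ is small, and we have not analyzed rounding errors or claimed practical efficiency. For a domain such as a disk inside $\Omega$, the constant $C$ may grow exponentially with $d$, in which case Theorem 2.1 gives no subquadratic bound. The treatment of such domains remains open, as does the gap between the exponents of Theorems 2.1 and 6.1.

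## References

1. REEMTSEN, R., *Discretization Methods for the Solution of Semi-Infinite Programming Problems*, Journal of Optimization Theory and Applications, Vol. 71, pp. 85–103, 1991.
2. HETTICH, R., *An Implementation of a Discretization Method for Semi-Infinite Programming*, Mathematical Programming, Vol. 34, pp. 354–361, 1986.
3. WATSON, G. A., *A Multiple Exchange Algorithm for Multivariate Chebyshev Approximation*, SIAM Journal on Numerical Analysis, Vol. 12, pp. 46–52, 1975.
4. JIANG, H., LEE, Y. T., SONG, Z., and WONG, S. C., *An Improved Cutting Plane Method for Convex Optimization, Convex-Concave Games, and Its Applications*, Proceedings of the 52nd ACM Symposium on Theory of Computing, 2020.
5. VAN DEN BRAND, J., LEE, Y. T., LIU, Y. P., SARANURAK, T., SIDFORD, A., SONG, Z., and WANG, D., *Minimum Cost Flows, MDPs, and $\ell_1$-Regression in Nearly Linear Time for Dense Instances*, Proceedings of the 53rd ACM Symposium on Theory of Computing, 2021.
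6. PAPP, D., *Semi-Infinite Programming Using High-Degree Polynomial Interpolants and Semidefinite Programming*, arXiv:1512.06796, 2015.
7. DONG, S., LEE, Y. T., and YE, G., *A Nearly-Linear Time Algorithm for Linear Programs with Small Treewidth: A Multiscale Representation of Robust Central Path*, arXiv:2011.05365, 2020.
8. DONG, S., GORANCI, G., LI, L., SACHDEVA, S., and YE, G., *Fast Algorithms for Separable Linear Programs*, arXiv:2310.16351, 2023.
9. NEWMAN, D. J., *Rational Approximation to $|x|$*, Michigan Mathematical Journal, Vol. 11, pp. 11–14, 1964.
10. COHEN, M. B., LEE, Y. T., and SONG, Z., *Solving Linear Programs in the Current Matrix Multiplication Time*, Journal of the ACM, Vol. 68, Article 3, 2021.
11. GEORGE, A., *Nested Dissection of a Regular Finite Element Mesh*, SIAM Journal on Numerical Analysis, Vol. 10, pp. 345–363, 1973.
12. MOROZ, G., *New Data Structure for Univariate Polynomial Approximation and Applications to Root Isolation, Numerical Multipoint Evaluation, and Other Problems*, arXiv:2106.02505, 2021.
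13. BUBECK, S., and ELDAN, R., *The Entropic Barrier: Exponential Families, Log-Concave Geometry, and Self-Concordance*, Mathematics of Operations Research, Vol. 44, pp. 264–276, 2019.
14. CHEWI, S., *The Entropic Barrier Is $n$-Self-Concordant*, arXiv:2112.10947, 2021.
15. NESTEROV, Y., and NEMIROVSKII, A., *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, Pennsylvania, 1994.
16. LOVÁSZ, L., and VEMPALA, S., *Fast Algorithms for Logconcave Functions: Sampling, Rounding, Integration and Optimization*, Proceedings of the 47th IEEE Symposium on Foundations of Computer Science, pp. 57–68, 2006.
17. KALAI, A. T., and VEMPALA, S., *Simulated Annealing for Convex Optimization*, Mathematics of Operations Research, Vol. 31, pp. 253–266, 2006.
18. GRÖTSCHEL, M., LOVÁSZ, L., and SCHRIJVER, A., *Geometric Algorithms and Combinatorial Optimization*, Springer-Verlag, Berlin, Germany, 1988.
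19. COPPERSMITH, D., and WINOGRAD, S., *Matrix Multiplication via Arithmetic Progressions*, Journal of Symbolic Computation, Vol. 9, pp. 251–280, 1990.
20. COPPERSMITH, D., *Rapid Multiplication of Rectangular Matrices*, SIAM Journal on Computing, Vol. 11, pp. 467–471, 1982.
21. WILLIAMS, R., *Faster All-Pairs Shortest Paths via Circuit Complexity*, arXiv:1312.6680, 2013.
22. RENEGAR, J., *On the Computational Complexity and Geometry of the First-Order Theory of the Reals, Part I*, Journal of Symbolic Computation, Vol. 13, pp. 255–299, 1992.
23. DE LOERA, J. A., and ONN, S., *All Linear and Integer Programs Are Slim 3-Way Transportation Programs*, SIAM Journal on Optimization, Vol. 17, pp. 806–821, 2006.
24. BENEŠ, V. E., *Mathematical Theory of Connecting Networks and Telephone Traffic*, Academic Press, New York, New York, 1965.
25. COLE, R., OST, K., and SCHIRRA, S., *Edge-Coloring Bipartite Multigraphs in $O(E\log D)$ Time*, Combinatorica, Vol. 21, pp. 5–12, 2001.
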